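\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\par\noindent}

\begin{document}

\title{Asymptotic optimality of Gersho quantizers\\ on the line and in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gersho quantizer has convex codecells, an optimal codepoint in each of them, and exactly the same distortion on every codecell. Kreitmeier proved that such quantizers are asymptotically optimal for weakly unimodal scalar densities with finite Zador constant. We consider non-atomic distributions on Euclidean $\R^d$ with finite $r$-th moment, $r\ge1$, and show that Gersho quantizers exist at every level. Our main result is that for $d=1$ and $d=2$ suitable Gersho quantizers attain a finite Zador constant whenever any sequence of quantizers does. A finite moment of some order greater than $r$ is enough, and on the line every sequence of Gersho quantizers will do. For $d\ge3$ we prove that the same statement is equivalent to an averaged form of Gersho's conjecture for the unit cube, which we do not decide.
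\end{abstract}

\section{Introduction and notation}

Fix $d\in\mathbb N$ and $r\ge1$, put $s=d/(d+r)$, and write $|\cdot|$ for the Euclidean norm and $\lambda$ for the Lebesgue measure on $\R^d$. By a quantizer we mean a Borel map $q:\R^d\to\R^d$ with finite range. Its values are the codepoints and its fibres are the codecells. For a finite Borel measure $\mu$ let
\[
D(\mu,q,r)=\int|x-q(x)|^r\,d\mu(x),\qquad
D_{n,r}(\mu)=\inf\{D(\mu,q,r):\card q(\R^d)\le n\}.
\]
Unless stated otherwise, \emph{$\mu$ is a non-atomic probability measure with finite $r$-th moment}. The infimum is then attained \cite[Theorem 4.12]{GL}. Let $h$ be the density of the absolutely continuous part of $\mu$, let $U$ be the uniform distribution on $[0,1]^d$, and set
\[
Q=\inf_{n\ge1}n^{r/d}D_{n,r}(U),\qquad
\|h\|_s=\Big(\int h^s\,d\lambda\Big)^{1/s},\qquad C_0=Q\|h\|_s .
\]
We call $C_0$ the Zador constant of $\mu$. If a moment of order greater than $r$ is finite, then Zador's formula
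\begin{equation}\tag{Z}
n^{r/d}D_{n,r}(\mu)\to C_0<\infty
\end{equation}
holds \cite{Za,BW,GL}. As in \cite{Kr}, a sequence of quantizers $q_n$ with at most $n$ codepoints is called \emph{asymptotically optimal} if $n^{r/d}D(\mu,q_n,r)\to C_0<\infty$.

Gersho \cite{Ge} conjectured that the codecells of optimal quantizers asymptotically share the distortion equally. For classes of scalar densities this was proved by Delattre, Fort and Pag\`es \cite{DFP}. For classes of densities on $\R^d$, Graf, Luschgy and Pag\`es \cite{GLP} proved it up to constant factors. In the plane, hexagons are asymptotically optimal \cite{FT}, and good configurations are mostly close to hexagonal \cite{Gr01}. For $d\ge3$ the conjecture is open; see \cite{AI} for a recent account.

Kreitmeier \cite{Kr} asked the converse question: does it cost anything to impose \emph{exact} equality on \emph{all} codecells? His main theorem \cite[Theorem 3.10]{Kr} says that asymptotically it does not, if $d=1$, $r>1$, $C_0<\infty$ and $\mu=h\lambda$ with $h$ weakly unimodal. The last condition means that $h$ is continuous on its support and that $\{h\ge l\}$ is a compact interval for all small $l>0$. This is the closest result known to us. It leaves open the case of general densities, and both existence and optimality in higher dimensions \cite[Remarks 4.2 and 4.3]{Kr}. We use his definition, with convex sets in place of intervals.

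\begin{definition}
A quantizer $q$ is an \emph{$n$-level Gersho quantizer} of order $r$ for $\mu$ if
\begin{itemize}
\item[(G1)] it has exactly $n$ codepoints,
\item[(G2)] its codecells are convex,
\item[(G3)] each codepoint $a$ minimizes $b\mapsto\int_{q^{-1}(a)}|x-b|^r\,d\mu(x)$, and
\item[(G4)] $\int_{q^{-1}(a)}|x-a|^r\,d\mu(x)=D(\mu,q,r)/n$ for each codepoint $a$.
\end{itemize}
We write $\mathcal G(n,\mu,r)$ for the set of these quantizers and $D^G_{n,r}(\mu)$ for the infimum of their distortions.
\end{definition}

In Section 2 we show that Gersho quantizers exist in every dimension and that $D^G_{2n,r}(\mu)\le2D_{n,r}(\mu)$. Section 3 contains the main result, Theorem \ref{main}. For $d\le2$ it states that an asymptotically optimal sequence of Gersho quantizers exists if and only if (Z) holds, that is, if and only if there is any asymptotically optimal sequence at all. No continuity or shape of the density is required, and $\mu$ may have a singular part. For $d=1$ the conclusion applies to every sequence of Gersho quantizers.

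For $d\ge3$ the theorem gives a dichotomy. Among the distributions with (Z) and $C_0>0$, either all or none have asymptotically optimal Gersho quantizers. The first case occurs exactly when condition (E) below, an averaged form of Gersho's conjecture for $U$, holds. In both cases one can do at least as well as the constant of the best lattice quantizer. In Section 4 we show, among other things, that (Z) cannot be replaced by $C_0<\infty$, even for smooth positive scalar densities.

\begin{remark}
Several tools are borrowed. Iterated power diagrams are used for convex equipartitions in \cite{KHA,AAK,BS}, and power diagrams are combined with a fixed point argument in \cite{SY}. The self-map in Proposition \ref{equal} is modelled on that of Nash \cite{Na}. Counting the cells needed to bring a superadditive set function below a threshold goes back to Birman and Solomyak \cite{BiSo}. The reduction to cubes follows the proof of Zador's theorem in \cite{GL}. Finally, scalar quantization is approximation of the quantile function by step functions, so the case $d=1$ is closely related to the balanced meshes of Burchard and Hale \cite{BH}. The main difficulty for $d\ge2$ is to equalize all cells exactly while keeping both their convexity and the sharp constant.
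\end{remark}

\section{Existence and comparison of Gersho quantizers}

For a Borel set $A$ let
\[
W(A)=W_\mu(A)=\inf_{a\in\R^d}\int_A|x-a|^r\,d\mu(x).
\]
A minimizer is called a centre of $A$.

\begin{lemma}\label{W}
\emph{(a)} If $\mu(A)>0$, then $A$ has a centre and $W(A)>0$.

\emph{(b)} $W(A\cup B)\ge W(A)+W(B)$ for disjoint $A,B$. In particular, $W$ is increasing.

\emph{(c)} If $\mu(A_k\triangle A)\to0$, then $W(A_k)\to W(A)$.
\end{lemma}
\begin{proof}
If $\mu(A)>0$, the integral is continuous and coercive in $a$, and it is positive because $\mu$ has no atoms. This gives (a), and (b) is immediate. If $\mu(A)=0$, then (c) follows from $W(A_k)\le\int_{A_k}|x|^r\,d\mu$. Otherwise there are a ball $B$ and $c>0$ such that $\mu(A\cap B)\ge c$ and $\mu(A_k\cap B)\ge c$ for large $k$. Every centre $a$ of these sets satisfies $c\dist(a,B)^r\le\int|x|^r\,d\mu$, so $|a|\le R$ for a fixed $R$. Hence $|W(A_k)-W(A)|\le\int_{A_k\triangle A}(|x|+R)^r\,d\mu\to0$.
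\end{proof}

Call a vector $v\ne0$ \emph{regular} if every hyperplane orthogonal to $v$ is $\mu$-null.

\begin{lemma}\label{regular}
Lebesgue-almost every vector is regular.
\end{lemma}
\begin{proof}
The diagonal is $\mu\otimes\mu$-null, and $\{v:\langle v,x-y\rangle=0\}$ is $\lambda$-null for $x\ne y$. By Fubini's theorem, $\{(x,y):\langle v,x-y\rangle=0\}$ is $\mu\otimes\mu$-null for almost every $v$. This set contains $H\times H$ for each hyperplane $H$ orthogonal to $v$.
\end{proof}

A \emph{split} is given by distinct vectors $v_1,\dots,v_k$ and weights $t_1,\dots,t_k\ge0$ of sum one. Its piece $S_i(t)$ is the set of all $x$ for which $i$ is the smallest index maximizing $t_ie^{\langle v_i,x\rangle}$. Thus $S_i(t)=\emptyset$ if $t_i=0$. For positive weights the split is a power diagram, and $S_i(t)$ is described by
\begin{equation}\label{piece}
\langle v_i-v_j,x\rangle\ge\log(t_j/t_i)\quad\text{for all }j\ne i,\text{ with strict inequality for }j<i.
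\end{equation}
A cut by a hyperplane is a split with $k=2$. Weights proportional to $e^{-|v_i|^2/2}$ give a Voronoi partition for $\{v_1,\dots,v_k\}$. Translating or dilating a split only changes its weights.

\begin{definition}
Take a finite rooted tree. Attach to each inner vertex a split with positive weights, whose pieces correspond to the children of that vertex. The cell of a leaf is the intersection of the pieces along the path from the root to the leaf. The family of these cells is a \emph{tree partition} of $\R^d$. Its \emph{size} is the number of leaves, so empty cells are counted. It is \emph{admissible} if in each split all differences $v_i-v_j$, $i\ne j$, are regular.
\end{definition}

The next result allows us to replace the equations (G4) by inequalities.

\begin{proposition}\label{equal}
\emph{\textbf{(Equalization)}}
For every admissible tree partition $(P_1,\dots,P_n)$ there is a $q\in\mathcal G(n,\mu,r)$ with
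\[
D(\mu,q,r)\le n\max_\ell W(P_\ell).
\]
\end{proposition}
\begin{proof}
We keep the tree and the vectors, and let the family $t$ of all weights vary in the corresponding product $\Delta$ of closed simplices. Write $P_\ell(t)$ for the cells and $t^0$ for the given weights.

\step{1. We find weights for which all $W(P_\ell(t))$ agree.}
Fix $t\in\Delta$. For $x$ outside finitely many $\mu$-null hyperplanes, every split has a unique maximizing index at $x$, and this index is unchanged by sufficiently small changes of $t$. By dominated convergence and Lemma \ref{W}(c), each $W(P_\ell(t))$ is therefore continuous on $\Delta$.

For a vertex $u$ let $F_u(t)$ be the arithmetic mean of $W(P_\ell(t))$ over the leaves of the subtree rooted at $u$. For the children $i$ of an inner vertex $u$ put
\[
g_i=(F_u-F_i)^+,\qquad G_u=\sum_ig_i,\qquad t_i'=\frac{t_i+g_i}{1+G_u}.
\]
By Brouwer's theorem the map $t\mapsto t'$ has a fixed point $t\in\Delta$, and there $g_i=t_iG_u$.

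Suppose that $G_u>0$. Then $F_u>0$. Since $F_u$ is a convex combination of the $F_i$ with positive coefficients, some child has $F_i\ge F_u>0$. For this child $g_i=0$, so $t_i=0$. Then all cells below $i$ are empty and $F_i=0$, a contradiction. Hence $G_u=0$. Thus $F_i\ge F_u$ for all children, which forces $F_i=F_u$.

It follows that all $W(P_\ell(t))$ have the same value $e$. Some cell has positive mass, so $e>0$. Consequently all cells have positive mass and all weights are positive.

\step{2. We show that $e\le\max_\ell W(P_\ell)$.}
Starting at the root, always pass to a child $i$ which minimizes $t_i/t_i^0$. Then $t_j/t_i\ge t_j^0/t_i^0$ for its siblings $j$, and \eqref{piece} gives $S_i(t)\subset S_i(t^0)$. The leaf $\ell$ that we reach satisfies $P_\ell(t)\subset P_\ell$. Hence $e\le W(P_\ell)$.

\step{3. We choose the codepoints.}
Let $a$ be a centre of a cell $P=P_\ell(t)$. This cell is a finite intersection of half-spaces with $\mu$-null boundaries. Let $H$ be the interior of one of them, with inner unit normal $w$. If $a\notin H$, then $\langle w,x-a\rangle>0$ for $\mu$-almost all $x\in P$, and
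\[
\frac{d}{d\tau}\Big|_{\tau=0}\int_P|x-a-\tau w|^r\,d\mu=-r\int_P|x-a|^{r-2}\langle w,x-a\rangle\,d\mu<0 .
\]
Here the difference quotients are dominated by $r(|x-a|+1)^{r-1}$, because $r\ge1$. This contradicts the minimality of $a$, so $a\in P$. Hence centres of different cells are different, and mapping each cell to one of its centres gives a Gersho quantizer with distortion $ne$.
\end{proof}

For a Borel set $A$ and $\eps>0$, let $N(A,\eps)$ be the least size of an admissible tree partition $(P_\ell)$ with $W(A\cap P_\ell)\le\eps$ for all $\ell$. This number increases with $A$ and is not affected by $\mu$-null sets.

\begin{lemma}\label{N}
\emph{(a)} $N(A,\eps)\le\sum_\ell N(A\cap P_\ell,\eps)$ for each admissible tree partition $(P_\ell)$.

\emph{(b)} If $0<\eta\le1$, $b\ge0$ and $W(A)\le(1-\eta)\eps+b$, then $N(A,\eps)\le1+b/(\eta\eps)$.

\emph{(c)} $N(A,\eps)\le m+D_{m,r}(\mu|_A)/\eps$ for every $m\ge1$.
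\end{lemma}
\begin{proof}
(a) Attach to the leaf $\ell$ a smallest tree for $A\cap P_\ell$.

(b) Let $v$ be regular. By Lemma \ref{W}(c), the function $z\mapsto W(A\cap\{\langle v,x\rangle\le z\})$ is continuous, with limits $0$ and $W(A)$. If $W(A)>\eps$, we can thus cut off a part with moment $\eps$. By Lemma \ref{W}(b) the rest has moment at most $W(A)-\eps$. Repeating this gives $N(A,\eps)\le1+W(A)/\eps$. Now if $b\le\eta\eps$, then $N(A,\eps)=1$. Otherwise $W(A)\le(1-\eta)b/\eta+b=b/\eta$.

(c) Let $\alpha$ be a set of $m$ points whose differences are regular. Applying (a) to its Voronoi partition and (b) with $\eta=1$, we obtain
\[
N(A,\eps)\le m+\eps^{-1}\int_A\dist(x,\alpha)^r\,d\mu .
\]
Such $m$-tuples are dense by Lemma \ref{regular}, and the integral depends continuously on the tuple.
\end{proof}

\begin{proposition}\label{exist}
\emph{\textbf{(Existence of Gersho quantizers)}}
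The set $\mathcal G(n,\mu,r)$ is nonempty for every $n$, and
\begin{equation}\label{count}
N(\R^d,\eps)\le n\quad\text{implies}\quad D^G_{n,r}(\mu)\le n\eps .
\end{equation}
Moreover, $D^G_{n,r}(\mu)\le\frac{n}{n-m}D_{m,r}(\mu)$ for $1\le m<n$.
\end{proposition}
\begin{proof}
An admissible tree partition of size at most $n$, for instance the trivial one, can be refined by regular cuts to one of size $n$. This does not increase the largest moment, so Proposition \ref{equal} gives the first two assertions. For the last one, use Lemma \ref{N}(c) with any $\eps>D_{m,r}(\mu)/(n-m)$.
\end{proof}

On the line, a comparison holds for every Gersho quantizer. For $r>1$ the last assertion below is \cite[Proposition 2.4]{Kr}.

\begin{proposition}\label{scalar}
\emph{\textbf{(Scalar comparison)}}
Let $d=1$ and $q\in\mathcal G(n,\mu,r)$. For every partition of $\R$ into nonempty intervals $J_1,\dots,J_n$,
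\[
\min_iW(J_i)\le D(\mu,q,r)/n\le\max_iW(J_i).
\]
In particular, $D(\mu,q,r)=D^G_{n,r}(\mu)$.
\end{proposition}
\begin{proof}
Order the $J_i$ and the codecells $I_i$ of $q$ from left to right. For the least $i$ with $\sup I_i\le\sup J_i$, the interval $I_i$ lies in the closure of $J_i$. Hence $D(\mu,q,r)/n=W(I_i)\le W(J_i)$. Exchanging the two partitions gives the lower bound. For the last assertion, take for $J_i$ the codecells of another Gersho quantizer.
\end{proof}

\section{High-rate quantization with Gersho quantizers}

We use two classical results. For a lattice $\Lambda\subset\R^d$ of covolume one, with Voronoi cell $V$ at the origin, let $M_r(\Lambda)=\int_V|x|^r\,dx$.

\begin{theorem}[{\cite[Theorem 6.2]{GL}}]\label{zador}
The constant $Q$ is positive. Formula \emph{(Z)} holds for every finite measure which has a finite moment of some order greater than $r$.
\end{theorem}

\begin{theorem}[\cite{FT,Gr99,GL}]\label{hex}
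If $d=1$, then $Q=M_r(\mathbb Z)$. If $d=2$, then $Q=M_r(\Lambda)$ for the hexagonal lattice $\Lambda$ of covolume one.
\end{theorem}

Applying Theorem \ref{zador} to the restrictions of $\mu$ to large balls, we see that always
\begin{equation}\label{liminf}
\liminf_{n\to\infty}n^{r/d}D_{n,r}(\mu)\ge C_0 .
\end{equation}
Hence (Z) holds if and only if an asymptotically optimal sequence exists.

For a nonempty finite set $\alpha\subset\R^d$ and $a\in\alpha$, let $e(a|\alpha)$ be the integral of $|x-a|^r$ with respect to $U$ over the Voronoi cell of $a$.

\begin{definition}
The pair $(d,r)$ satisfies condition (E) if
\begin{equation}\tag{E}
\inf_\alpha\ \frac1{\card\alpha}\sum_{a\in\alpha}\big|(\card\alpha)^{1/s}e(a|\alpha)-Q\big|=0 .
\end{equation}
\end{definition}

Note that $1/s=1+r/d$. So (E) asks that the Voronoi cells of \emph{some} nearly optimal codebooks for the cube have nearly equal distortion \emph{on average}. We also need the constant
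\[
\Gamma=\inf\big\{p^{1/s}\max_\ell W_U(P_\ell):\ (P_1,\dots,P_p)\text{ is a tree partition}\big\}.
\]

\begin{lemma}\label{gamma}
\emph{(a)} $\Gamma\le M_r(\Lambda)$ for every lattice $\Lambda$ of covolume one.

\emph{(b)} If $Q=M_r(\Lambda)$ for such a lattice, then \emph{(E)} holds. In particular, it holds for $d\le2$.

\emph{(c)} If \emph{(E)} holds, then $\Gamma\le Q$.
\end{lemma}
\begin{proof}
Let $\alpha$ consist of the points of $\tau\Lambda$ whose lattice Voronoi cells meet $[0,1]^d$. As $\tau\to0$ we have $\card\alpha\sim\tau^{-d}$. Moreover $e(a|\alpha)\le\tau^{d+r}M_r(\Lambda)$, with equality for all but $o(\tau^{-d})$ points $a$. This proves (a) and, with Theorem \ref{hex}, also (b).

For (c), let $0<\eta<1$ and choose $\alpha$ for which the average in (E) is at most $\eta^2Q$. Put $n=\card\alpha$ and define $\eps$ by $(1-\eta)\eps=Qn^{-1/s}$. Apply Lemma \ref{N}(a),(b) to $U$ and the Voronoi partition of $\alpha$. We obtain a tree partition whose cells have $W_U\le\eps$ and whose size is at most
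\[
n+\frac1{\eta\eps}\sum_{a\in\alpha}|e(a|\alpha)-Qn^{-1/s}|\le(1+\eta)n .
\]
Thus $\Gamma\le(1+\eta)^{1/s}Q/(1-\eta)$, and we let $\eta\to0$.
\end{proof}

The number of cells needed far from the origin is measured by the decreasing function
\[
T(R)=\limsup_{\eps\to0}\eps^sN(\{|x|>R\},\eps).
\]

\begin{lemma}\label{tail}
If \emph{(Z)} holds, then $T(R)\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
Given $\delta>0$, we find $R>0$ and positive integers $m_n$ with
\begin{equation}\label{tailclaim}
\limsup_{n\to\infty}\frac{m_n}n\le\delta,\qquad
\limsup_{n\to\infty}n^{r/d}D_{m_n,r}(\mu|_{\{|x|>R\}})\le\delta .
\end{equation}
Lemma \ref{N}(c) with $m=m_n$ and $n=\lceil\eps^{-s}\rceil$ then gives $T(R)\le2\delta$, because $\eps^{s-1}\le n^{r/d}$.

If $C_0=0$, take $m_n=\lceil\delta n\rceil$ and any $R$. If $C_0>0$, let $B=\{|x|\le R/4\}$ be so large that $C_B=Q\|h1_B\|_s>0$. Let $k_n$ be the number of codepoints of an optimal $n$-level quantizer which lie in $2B$, and put $m_n=n-k_n+1$. For $x\in B$ and $a\notin2B$ we have $|x|\le|x-a|$. For $|x|>R$ and $a\in2B$ we have $|x|\le2|x-a|$. Adding the origin both to the codepoints inside $2B$ and to those outside, we therefore get
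\begin{equation}\label{separate}
D_{k_n+1,r}(\mu|_B)+2^{-r}D_{m_n,r}(\mu|_{\{|x|>R\}})\le D_{n,r}(\mu).
\end{equation}
By Theorem \ref{zador}, $k^{r/d}D_{k,r}(\mu|_B)\to C_B>0$. So \eqref{separate} forces $k_n\to\infty$, and its first term is $(C_B+o(1))k_n^{-r/d}$. From (Z) and $k_n\le n$ we conclude that the two upper limits in \eqref{tailclaim} are at most $1-(C_B/C_0)^{d/r}$ and $2^r(C_0-C_B)$, respectively. Both bounds tend to zero as $R\to\infty$.
\end{proof}

For the upper bound we tile each small cube by copies of a good partition for $U$. Where $\mu$ is irregular, some cells have too large a moment. These are cut up by Lemma \ref{N}(b), and we show that this creates few additional cells.

\begin{proposition}\label{upper}
\emph{\textbf{(Upper bound)}}
If $C_0<\infty$ and $T(R)\to0$ as $R\to\infty$, then
\[
\limsup_{n\to\infty}n^{r/d}D^G_{n,r}(\mu)\le\Gamma\|h\|_s .
\]
\end{proposition}
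\begin{proof}
Fix $0<\eta<1$ and a tree partition $(P_1,\dots,P_p)$, and put $\omega=\max_\ell W_U(P_\ell)>0$. There are points $z_\ell\in[0,1]^d$ with $\int_{P_\ell}|x-z_\ell|^r\,dU\le\omega$, since projecting onto the cube does not increase distances to its points.

The regular vectors form a cone of full measure. Hence almost every orthogonal map sends finitely many given nonzero vectors to regular ones. The hypotheses and the conclusion are invariant under orthogonal maps. So we may assume that the coordinate vectors are regular and that $(P_\ell)$ is admissible. All its translates and dilates are then admissible too.

\step{1. We estimate $N$ on one cube.}
Let $K$ be a half-open axis-parallel cube. If $\mu(K)>0$, put
\[
c=\frac{\mu(K)}{\lambda(K)},\qquad\nu=(\mu|_K-c\lambda|_K)^+,\qquad\theta=\frac{\nu(K)}{\mu(K)}\in[0,1].
\]
If $\mu(K)=0$, put $c=\theta=0$. With $A_0=d^{r/2}/(\eta p\omega)$ we claim that
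\begin{equation}\label{onecube}
\limsup_{\eps\to0}\eps^sN(K,\eps)\le p\Big(\frac\omega{1-\eta}\Big)^sc^s(1+A_0\theta)\lambda(K).
\end{equation}
This is trivial if $\mu(K)=0$. Otherwise let $j$ be the least positive integer such that $\sigma=\lambda(K)^{1/d}/j$ satisfies $c\omega\sigma^{d+r}\le(1-\eta)\eps$. Cut $K$ into $j^d$ cubes of side $\sigma$, and divide each of them by the corresponding copy of $(P_\ell)$. Let $P\subset K$ be one of the resulting $pj^d$ sets. Using the copy of $z_\ell$ and the inequality $\mu|_K\le c\lambda|_K+\nu$, we get
\[
W(P)\le(1-\eta)\eps+d^{r/2}\sigma^r\nu(P).
\]
Since $\sigma^r\nu(K)=\theta j^dc\sigma^{d+r}\le\theta j^d\eps/\omega$, Lemma \ref{N}(a),(b) yields
\[
N(K,\eps)\le pj^d+\frac{d^{r/2}\sigma^r\nu(K)}{\eta\eps}\le pj^d(1+A_0\theta).
\]
Finally, $\eps^sj^d\to\lambda(K)(c\omega/(1-\eta))^s$ as $\eps\to0$. This proves \eqref{onecube}.

\step{2. We sum over small cubes.}
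Divide $K_0=[-R-1,R+1)^d$ into $2^{kd}$ congruent cubes. Let $K_k(x)$ be the one containing $x$, and let $c_k(x),\theta_k(x)$ be its constants from step 1. The differentiation theorem for measures gives, for $\lambda$-almost every $x\in K_0$,
\[
\frac{|\mu-h(x)\lambda|(K_k(x))}{\lambda(K_k(x))}\to0 .
\]
Hence $c_k\to h$ and $c_k^s\theta_k\le(c_k\theta_k)^s\to0$ almost everywhere. As $\int_{K_0}c_k\,d\lambda\le1$, the functions $c_k^s(1+A_0\theta_k)$ are bounded in $L^{1/s}(K_0)$ and thus uniformly integrable. Their integrals therefore tend to $\int_{K_0}h^s\,d\lambda$. Summing \eqref{onecube} by Lemma \ref{N}(a) and then letting $k\to\infty$, we obtain
\[
\limsup_{\eps\to0}\eps^sN(K_0,\eps)\le p\Big(\frac\omega{1-\eta}\Big)^s\int h^s\,d\lambda .
\]

\step{3. Conclusion.}
Up to null sets, $2d$ successive cuts divide $\R^d$ into $K_0$ and $2d$ subsets of $\{|x|>R\}$. Thus
\[
N(\R^d,\eps)\le N(K_0,\eps)+2d\,N(\{|x|>R\},\eps).
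\]
Letting $R\to\infty$ and $\eta\to0$, we find $\limsup_{\eps\to0}\eps^sN(\R^d,\eps)\le p\omega^s\int h^s\,d\lambda$. So if $C>p^{1/s}\omega\|h\|_s$, then $N(\R^d,Cn^{-1/s})\le n$ for all large $n$, and \eqref{count} gives $D^G_{n,r}(\mu)\le Cn^{-r/d}$. It remains to take the infimum over $C$ and $(P_\ell)$.
\end{proof}

We turn to the necessity of (E), for which we use two simple facts about a cube $K$ of volume $v$. First, by scaling and the definition of $Q$, every nonempty finite set $\beta\subset\R^d$ satisfies
\begin{equation}\label{basic}
\int_K\dist(x,\beta)^r\,dx\ge Qv\,(v/\card\beta)^{r/d}.
\end{equation}
Second, for $t>0$ there is a set of $\lceil v^{1/d}/t\rceil^d$ points whose distance from each point of $K$ is at most $\sqrt d\,t$. We call it a $t$-grid.

Gersho quantizers need not obey the nearest neighbour rule. The next lemma makes the passage to Voronoi cells.

\begin{lemma}\label{stable}
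Consider a sequence of cubes $K$ with volumes $v\to\infty$, finite sets $\alpha$ and Borel maps $\pi:K\to\alpha$. Suppose that along this sequence
\[
\card\alpha\le(1+o(1))v,\qquad
\sum_{a\in\alpha}\Big(\int_{\pi^{-1}(a)}|x-a|^r\,dx-Q\Big)^+=o(v).
\]
Then \emph{(E)} holds.
\end{lemma}
\begin{proof}
Put $n=\card\alpha$, $f(x)=\dist(x,\alpha)$ and $g(x)=|x-\pi(x)|$. By \eqref{basic},
\[
Qv(v/n)^{r/d}\le\int_Kf^r\le\int_Kg^r\le Qn+o(v).
\]
Therefore
\begin{equation}\label{tight}
n\sim v,\qquad\int_Kf^r\sim Qv,\qquad\int_K(g^r-f^r)=o(v).
\end{equation}
Let $B$ be the set of $x\in K$ which have a nearest point in $\alpha$ other than $\pi(x)$.

\step{1. We show that $\lambda(B)=o(v)$.}
Fix $R,\tau,\zeta>0$. Let $\beta$ be a maximal subset of $\alpha$ with mutual distances at least $\tau$. Then $\dist(\cdot,\beta)\le f+\tau$. Minkowski's inequality and \eqref{basic} give
\[
Q^{1/r}(v/\card\beta)^{1/d}\le Q^{1/r}+\tau+o(1),
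\]
and hence $\card(\alpha\setminus\beta)\le(d\tau Q^{-1/r}+o(1))v$. We discard three subsets of $K$.
\begin{itemize}
\item The set $\{g>R\}$ has volume at most $(Q+o(1))R^{-r}v$.
\item The points within distance $R$ of $\alpha\setminus\beta$ have volume at most $(2R)^d\card(\alpha\setminus\beta)$.
\item The set $\{g\le R,\ g^2-f^2>\zeta\}$ has volume $o(v)$ by \eqref{tight}, because on it $g^r-f^r\ge(g-f)^r\ge(\zeta/(2R))^r$.
\end{itemize}
For each remaining $x\in B$ there are distinct $a,b\in\beta$, both within distance $R$ of $x$, with $0\le|x-a|^2-|x-b|^2\le\zeta$. For given $a,b$, these $x$ lie in a ball of radius $R$ and in a slab of width at most $\zeta/\tau$. For given $a$, a packing argument leaves at most $(1+4R/\tau)^d$ choices of $b$. Altogether,
\[
\limsup\frac{\lambda(B)}v\le QR^{-r}+(2R)^dd\tau Q^{-1/r}+\Big(1+\frac{4R}\tau\Big)^d(2R)^{d-1}\frac\zeta\tau .
\]
Now let $\zeta\to0$, then $\tau\to0$, and then $R\to\infty$.

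\step{2. We show that $\int_Bf^r=o(v)$.}
Let $\gamma$ be a $t$-grid. Since $\dist(\cdot,\alpha\cup\gamma)\le\min(f,\sqrt d\,t)$ on $K$,
\[
\int_Bf^r\le(\sqrt d\,t)^r\lambda(B)+\int_K\big(f^r-\dist(\cdot,\alpha\cup\gamma)^r\big).
\]
By step 1, \eqref{basic} and \eqref{tight}, the right-hand side is at most $Qv\big(1-(1+t^{-d})^{-r/d}\big)+o(v)$ for fixed $t$. Let $t\to\infty$.

\step{3. Conclusion.}
Let $e_a$ be the integral of $|x-a|^r$ over the part of the Voronoi cell of $a$ that lies in $K$. This part is contained in $\pi^{-1}(a)\cup B$. So the hypothesis and step 2 give $\sum_a(e_a-Q)^+=o(v)$. By \eqref{tight} we also have $\sum_a(e_a-Q)=o(v)$. Hence $\sum_a|e_a-Q|=o(n)$. Mapping $K$ onto the unit cube multiplies each $e_a$ by $v^{-1/s}$, and $n\sim v$. This proves (E).
\end{proof}

\begin{proposition}\label{lower}
\emph{\textbf{(Uniform loss if (E) fails)}}
If \emph{(E)} fails, there is a $\kappa=\kappa(d,r)>1$ such that
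\[
\liminf_{n\to\infty}n^{r/d}D^G_{n,r}(\mu)\ge\kappa C_0
\]
for every $\mu$ with $C_0<\infty$.
\end{proposition}
\begin{proof}
Suppose that there is no such $\kappa$, and fix $0<\eta<1$. Then there are a distribution $\mu$ with $0<H=\int h^s\,d\lambda<\infty$ and, for infinitely many $n$, quantizers $q_n\in\mathcal G(n,\mu,r)$ such that $\eps_n=D(\mu,q_n,r)/n$ satisfies
\begin{equation}\label{near}
n\eps_n^s\le(1+\eta)Q^sH .
\end{equation}
In particular $n\eps_n\to0$. We construct the data required in Lemma \ref{stable}.

\step{1. We select a cube with few codepoints nearby.}
Choose finitely many disjoint compact sets $E_j$ and numbers $b_j>0$ with $h\ge b_j$ on $E_j$ and $\sum_jb_j^s\lambda(E_j)>(1-\eta)H$. By the density theorem and Vitali's covering theorem, almost all of $E_j$ is covered by disjoint closed cubes in which $E_j$ has relative volume at least $1-\eta$. We take them so small that cubes belonging to different $j$ are disjoint. Keeping finitely many, we obtain disjoint closed cubes $K_i$ and numbers $c_i>0$ with
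\[
\lambda(K_i\cap\{h<c_i\})\le\eta\lambda(K_i),\qquad\sum_ic_i^s\lambda(K_i)\ge(1-\eta)H .
\]
Choose $\delta>0$ such that the $\delta$-neighbourhoods $K_i^\delta$ are disjoint. By \eqref{near}, for each of our $n$ there is an $i$ such that the number of codepoints of $q_n$ in $K_i^\delta$ is at most
\[
\frac{nc_i^s\lambda(K_i)}{(1-\eta)H}\le\frac{1+\eta}{1-\eta}\,v,\qquad\text{where }v=(Qc_i/\eps_n)^s\lambda(K_i).
\]
There are finitely many cubes, so $v\to\infty$ as $n\to\infty$. Let
\[
G=\{x\in K_i:h(x)\ge c_i,\ q_n(x)\in K_i^\delta\}.
\]
For large $n$, Markov's inequality gives $\lambda(K_i\setminus G)\le\eta\lambda(K_i)+n\eps_n/(c_i\delta^r)\le2\eta\lambda(K_i)$. By (G4), each codepoint $a$ satisfies
\begin{equation}\label{cell}
\int_{G\cap q_n^{-1}(a)}|x-a|^r\,dx\le\eps_n/c_i .
\end{equation}

\step{2. We rescale.}
Dilate everything by the factor $(Qc_i/\eps_n)^{1/(d+r)}$. Then $K_i$ becomes a cube $K$ of volume $v$, and the bound in \eqref{cell} becomes $Q$. On the image of $G$ let $\pi$ be the dilated quantizer. On the rest of $K$, which has volume at most $2\eta v$, let $\pi$ select a nearest point of a $t$-grid with $t=\eta^{-1/(d+r)}$. Note that $t^{-d}=\eta t^r=\eta^s$. For large $n$, the range $\alpha$ of $\pi$ thus satisfies
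\[
\card\alpha\le\Big(\frac{1+\eta}{1-\eta}+2\eta^s\Big)v,\qquad
\sum_{a\in\alpha}\Big(\int_{\pi^{-1}(a)}|x-a|^r\,dx-Q\Big)^+\le2d^{r/2}\eta^sv .
\]
Let $\eta\to0$, each time taking $n$ so large that also $v\ge1/\eta$. Lemma \ref{stable} shows that (E) holds, a contradiction.
\end{proof}

We now combine the two bounds.

\begin{theorem}\label{main}
Let $r\ge1$, and let $\mu$ be a non-atomic probability measure on Euclidean $\R^d$ with finite $r$-th moment and $C_0<\infty$.
\begin{itemize}
\item[(a)] Let $d=1$ or $d=2$. An asymptotically optimal sequence $q_n\in\mathcal G(n,\mu,r)$ exists if and only if \emph{(Z)} holds. In particular, one exists if $\int|x|^{r+\delta}\,d\mu<\infty$ for some $\delta>0$. If $d=1$ and \emph{(Z)} holds, every sequence $q_n\in\mathcal G(n,\mu,r)$ is asymptotically optimal.
\item[(b)] Let $d$ be arbitrary and $C_0>0$. An asymptotically optimal sequence $q_n\in\mathcal G(n,\mu,r)$ exists if and only if both \emph{(Z)} and \emph{(E)} hold.
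\item[(c)] Let $d$ be arbitrary and assume \emph{(Z)}. For every lattice $\Lambda$ of covolume one,
\[
\limsup_{n\to\infty}n^{r/d}D^G_{n,r}(\mu)\le M_r(\Lambda)\|h\|_s .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Assume (Z). Lemma \ref{tail} and Proposition \ref{upper} give $\limsup n^{r/d}D^G_{n,r}(\mu)\le\Gamma\|h\|_s$. So (c) follows from Lemma \ref{gamma}(a). If (E) holds as well, then $\Gamma\le Q$ by Lemma \ref{gamma}(c), and \eqref{liminf} yields $n^{r/d}D^G_{n,r}(\mu)\to C_0$. Any $q_n\in\mathcal G(n,\mu,r)$ with distortion at most $D^G_{n,r}(\mu)+n^{-1/s}$ then form an asymptotically optimal sequence.

Conversely, suppose that such a sequence of Gersho quantizers exists. Then (Z) holds by \eqref{liminf}. If $C_0>0$, Proposition \ref{lower} shows that (E) holds. This proves (b). Since (E) is true for $d\le2$ by Lemma \ref{gamma}(b), we also obtain the equivalence in (a). The remaining assertions of (a) follow from Theorem \ref{zador} and Proposition \ref{scalar}.
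\end{proof}

\section{Concluding remarks}

\begin{remark}
For $d\le2$ there is an explicit sufficient condition for (Z) which covers the theorem of \cite{Kr}. Put $b_k=2^{kr}\mu(\{2^k<|x|\le2^{k+1}\})$ and assume that
\begin{equation}\label{shell}
\sum_{k\ge0}b_k^s<\infty .
\end{equation}
Below, $C$ denotes constants depending only on $d$ and $r$. By H\"older's inequality the integral of $h^s$ over the $k$-th shell is at most $Cb_k^s$, so $C_0<\infty$. Let $j_k=\lfloor(b_k/\eps)^{1/(d+r)}\rfloor$. Take as codepoints the origin and, for each $k\ge k_0$ with $j_k\ge1$, the midpoints of the $j_k^d$ congruent subcubes of $[-2^{k+1},2^{k+1}]^d$. The $k$-th shell uses at most $\eps^{-s}b_k^s$ of these midpoints, and its distortion is at most $Cb_k(j_k+1)^{-r}\le C\eps^{1-s}b_k^s$. Lemma \ref{N}(c) gives $T(2^{k_0})\le C\sum_{k\ge k_0}b_k^s\to0$. For $d\le2$, (Z) now follows from Proposition \ref{upper}, Lemma \ref{gamma} and \eqref{liminf}.

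Let $d=1$ and $\mu=h\lambda$, with $h$ monotone near $+\infty$ and near $-\infty$. Then $b_k^s\le2\int_{2^{k-1}<|x|\le2^k}h^s\,d\lambda$ for large $k$, so $C_0<\infty$ implies \eqref{shell}. Weakly unimodal densities are of this kind, and we recover \cite[Theorem 3.10]{Kr}.
\end{remark}

\begin{remark}
In \cite[Remark 4.2]{Kr} it is asked whether a finite $r$-th moment and $C_0<\infty$ suffice for scalar densities, and whether uniqueness of the Gersho quantizers helps. Formula (Z) is known to fail for some heavy-tailed distributions \cite[Example 6.4]{GL}. A similar placement of mass at geometrically spaced points shows that both answers are negative in a strong sense: \emph{for each $r\ge1$ there is a smooth positive density on $\R$ with finite $r$-th moment and $C_0<\infty$ such that}
\[
\limsup_{n\to\infty}D^G_{n,r}(\mu)/D_{n,r}(\mu)=\infty .
\]
For $r>1$ its Gersho quantizers are unique, because the support is an interval \cite[Proposition 2.5]{Kr}.

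By homogeneity we need not normalize the density. Let $g_0$ be the standard normal density, $m_0=1$ and $A=1+Q(1+\int g_0^s)^{1/s}$. We construct compactly supported $g_1,g_2,\dots$ with $\int g_j^s\le2^{-j}$. Given $g_0,\dots,g_{j-1}$, Theorem \ref{zador} provides an integer $m_j>m_{j-1}$ with
\[
D_{m_j,r}\big((g_0+\dots+g_{j-1})\lambda\big)\le Am_j^{-r},\qquad2^rjm_j^{-r}\le2^{-j}m_{j-1}^{-r}.
\]
Let $g_j$ be a sum of $jm_j$ smooth nonnegative bumps, indexed by $j<k\le j+jm_j$. The $k$-th bump is symmetric about $3^k$, is supported in $[3^k-1,3^k+1]$, and has mass $3^{-kr}m_j^{-1-r}$. We make the bumps so narrow that $\int g_j^s\le2^{-j}$. The mass of $g_j$ is at most $m_j^{-r}$, and its $r$-th moment is at most $2^rjm_j^{-r}\le2^{-j}m_{j-1}^{-r}$. The locally finite sum $g=\sum_{j\ge0}g_j$ is thus smooth, positive and integrable, with finite $r$-th moment and $\int g^s<\infty$.

Let $\mu=g\lambda$ and $n_j=(j+1)m_j+1$. Use $m_j$ optimal codepoints for $g_0+\dots+g_{j-1}$, the bump centres for $g_j$, and the origin for all later terms. This gives
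\[
D_{n_j,r}(\mu)\le(A+2)m_j^{-r}.
\]
Next consider the $jm_j-1$ intervals $[3^k,3^{k+1})$ between consecutive bump centres of $g_j$. Each contains two half bumps, and any point of $\R$ is at distance at least $3^k/2$ from one of them. So each interval has $W\ge\frac126^{-r}m_j^{-1-r}$. Together with $m_j+2$ equal subintervals of $[0,1)$, we have $n_j$ disjoint intervals with $W\ge cm_j^{-1-r}$, where $c>0$ does not depend on $j$. Enlarge them to a partition of $\R$. Proposition \ref{scalar} yields $D^G_{n_j,r}(\mu)\ge cjm_j^{-r}$, which proves the claim.
\end{remark}

\begin{remark}
Let $d=1$. Suppose that $q_n$ satisfies (G1)--(G3) and that the distortions of its codecells differ from their mean by $o(n^{-1-r})$, uniformly over the cells. This is condition (G5) of \cite[Remark 4.6]{Kr}, where it is asked whether such sequences are asymptotically optimal. Proposition \ref{scalar} gives $D(\mu,q_n,r)=D^G_{n,r}(\mu)+o(n^{-r})$. By Theorem \ref{main}(a), the answer is yes exactly when (Z) holds.
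\end{remark}

\begin{remark}
In the plane, not every sequence of Gersho quantizers is asymptotically optimal. Cutting the unit square into $n$ congruent parallel strips gives Gersho quantizers for $U$ whose distortion does not even tend to zero.
\end{remark}

\begin{remark}
We do not know whether (E) holds for $d\ge3$, but Theorem \ref{main}(c) limits the possible loss. Assume (Z), $C_0>0$ and $r=2$. The constant $Q$ is at least the second moment of the ball of volume one \cite[Section 8]{GL}. For $d=3$ this moment is $0.2309\ldots$, while the body-centred cubic lattice has $M_2(\Lambda)=19/(64\sqrt[3]2)=0.2356\ldots$. Hence
\[
\limsup_{n\to\infty}D^G_{n,2}(\mu)/D_{n,2}(\mu)<1.021\qquad(d=3).
\]
As $d\to\infty$, the ratio of the least value of $M_2(\Lambda)$ to the moment of the ball tends to one, by a result of Poltyrev presented in \cite{ZF}. So the upper limit above tends to one as $d\to\infty$, uniformly over these $\mu$.
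\end{remark}

\end{document}
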